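# Tight Bounds for Teaching a Classroom of Linear Behavior Cloning Learners with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Wright, Singla and Zhu characterized the smallest dataset that teaches a policy to every consistent linear Behavior Cloning learner. This dataset can contain every state, even with three features. We determine how far its size can be reduced for learners that return hypotheses of halfspace depth at least $\delta\le 1/e$ in their posterior. Suppose the learners have $d$ features and use $M$ known log-concave priors, each giving the target policy positive probability. Then $O(Md/(\delta\log(1/\delta)))$ demonstrations teach all of them exactly, whatever the number of states, the number of actions and the margin. We prove a matching lower bound for every $M$ and $e^{-d/8}\le\delta\le1/e$, using two actions and centered Gaussian priors. In particular, $O(d)$ demonstrations teach a Bayes point or majority-vote learner with such a prior. The main tool is an inequality bounding how much the log-concave measure of an intersection of polyhedra grows when one of them is dropped.

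## 1 Motivation

A teacher who knows a good policy can choose the states on which to demonstrate it. Bharti et al. [1] study this choice for a classroom containing all consistent linear Behavior Cloning (BC) learners. They show that a dataset succeeds exactly when it covers every extreme ray of a cone of feature differences. Their Teaching Dimension (TD) is exact, so any improvement must come from knowing something about the students. They observe that a teacher can exploit the bias of a single student, but that the resulting lesson may fail for the others [1, Remark 2].

There is a natural family between these extremes. A Bayesian student has a prior over weights and conditions it on the demonstrations. The teacher may know the prior without knowing how the student then selects a hypothesis. We assume only that the selected hypothesis does not lie far out in a tail of the posterior, and ask:

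*How many demonstrations are needed to teach a policy exactly to all such students at once?*

**Example 1 (Compass).** *There are $n\ge4$ states, with $n$ even, at angles $\theta_s=2\pi s/n$. The target action has features $(1,\cos\theta_s,\sin\theta_s)$, and the only other action has features $0$. Each state supplies its own extreme ray, so teaching all consistent learners takes $n$ demonstrations. Now consider a student who returns the posterior mean under a standard Gaussian prior. After the two demonstrations at angles $0$ and $\pi$, this mean is a positive multiple of $(1,0,0)$, and the student acts correctly everywhere.*

The example relies on symmetry, but a bound independent of $n$ holds in general. Our contributions are as follows.

1. For $M$ known log-concave priors that give the target positive probability, we teach all learners of depth at least $\delta\le1/e$ with at most $36Md/(\delta\log(6/\delta))$ demonstrations (Theorem 5). The state space may be infinite.
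2. We show that this bound is optimal in the worst case, up to an absolute constant, for all $M$ and $e^{-d/8}\le\delta\le1/e$ (Theorem 6).
3. We show that a teacher who knows only that the prior is a centered Gaussian saves nothing, on any finite instance (Proposition 2).
4. To handle any number of actions, we prove a tail inequality for polyhedra that need not be symmetric (Lemma 3), and deduce a Helly-type inequality with linear dependence on $d$ (Theorem 4).

## 2 Problem Formulation

We use the model of [1]. An MDP has states $\mathcal S$, a finite action set $\mathcal A$, rewards in $[0,1]$ and discount $\gamma<1$. Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, a weight $w$ allows any action that maximizes $\langle w,\phi(s,a)\rangle$. The deterministic target policy $\pi^*$ is induced without ties by some weight. Write

$$
\psi_{sb}=\phi(s,\pi^*(s))-\phi(s,b),\qquad
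K_s=\{w:\langle w,\psi_{sb}\rangle>0\ \text{ for all } b\ne\pi^*(s)\}.
$$

Demonstrating $\pi^*$ on $T\subseteq\mathcal S$ leaves the version space $\mathcal V(T)=\bigcap_{s\in T}K_s$. Logarithms are natural throughout.

### 2.1 The Learner Family

A *prior* is a probability measure $\rho$ on $\mathbb R^d$ with a log-concave density. We always assume $\rho(\mathcal V(\mathcal S))>0$, which is automatic when $\mathcal S$ is finite and $\rho$ is Gaussian. The *posterior* $\rho^T$ is $\rho$ conditioned on $\mathcal V(T)$.

We use two classical facts about a finite measure $\nu$ with a log-concave density. Both also apply to its restrictions to convex sets.

- **Prékopa's inequality** [2]. For convex sets $Q_i$ and positive weights $\lambda_i$ summing to one, $\nu(\sum_i\lambda_iQ_i)\ge\prod_i\nu(Q_i)^{\lambda_i}$.
- **Grünbaum's inequality** (see [3]). A closed halfspace containing the mean of $\nu$ has at least a $1/e$ fraction of its mass.

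**Definition 1 (Deep Learners).** *The depth of $w$ is the infimum of the posterior masses of closed halfspaces containing $w$. For $0<\delta\le1/e$, a learner is $(\rho,\delta)$-deep if it always returns a nonempty set of weights of depth at least $\delta$. Given priors $\rho_1,\dots,\rho_M$, the family $\mathfrak C_\delta$ consists of all learners that are $(\rho_m,\delta)$-deep for some $m$.*

A weight of positive depth lies in the version space, so deep learners are consistent. The *Bayes point* learner returns the posterior mean. By Grünbaum's inequality it is $(\rho,1/e)$-deep. Decreasing $\delta$ enlarges the family.

### 2.2 The Teacher

The teacher knows $\phi$, $\pi^*$ and the priors. Consistent learners reproduce the actions they are shown, so a successful dataset consists of pairs $(s,\pi^*(s))$. We identify it with its set of states $T$. It *teaches* a family if every weight returned by every member lies in $\mathcal V(\mathcal S)$. The least size of such a set for $\mathfrak C_\delta$ is $TD(\pi^*;\mathfrak C_\delta)$.

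The next lemma replaces the learners by posterior probabilities. Proofs of all numbered results are in the Appendix.

**Lemma 1.** *If $\rho_m^T(K_s^c)<\delta$ for all $m$ and $s$, then $T$ teaches $\mathfrak C_\delta$. If $\rho_m^T\{w:\langle w,\psi_{sb}\rangle\le0\}\ge e\delta$ for some $m$, $s$ and $b\neq\pi^*(s)$, then it does not.*

Some knowledge of the priors is necessary for any saving.

**Proposition 2 (Unknown Priors).** *Let $\mathcal S$ be finite. A set $T$ teaches the Bayes point learners of all centered Gaussian priors if and only if it teaches all consistent learners, that is, $\mathcal V(T)=\mathcal V(\mathcal S)$.*

## 3 Teaching Algorithm and Analysis

### 3.1 Teaching by Cutting Planes

We first describe what known tools give. Let $\mathcal S$ be finite and take one prior, uniform on the unit ball. A greedy teacher repeatedly adds a state with posterior error $\rho^T(K_s^c)\ge\delta$. Each addition multiplies the mass of the version space by at most $1-\delta$.

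The quantitative Helly theorem [4] supplies at most $2d$ starting states whose version space has at most $(Cd)^{2d}$ times the mass of $\mathcal V(\mathcal S)$, for an absolute constant $C$. Starting there, the teacher finishes with $O(d\log d/\delta)$ states.

A stronger Helly bound cannot improve this analysis, since a volume ratio of $d^{\Omega(d)}$ is unavoidable when selecting $O(d)$ sets [5, Proposition 4.8]. We instead let the teacher remove states that have become nearly redundant.

### 3.2 Dropping a Demonstration

Dilating a version space about its mean by a factor $1+\varepsilon$ increases its log-mass by at most $\varepsilon d$. The demonstrations share this increase. To find a nearly redundant one, we show that a demonstration excluding much mass must take a large share.

With two actions, each $K_s$ is a halfspace and this is a one-dimensional estimate. In general, $K_s$ can have arbitrarily many facets and no center of symmetry. The following lemma covers that case.

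**Lemma 3 (Tail Inequality without Symmetry).** *Let $\nu$ be a finite measure with a log-concave density. Let $K$ be an open convex polyhedron with $\nu(K)=1$ and $\int_Kx\,d\nu(x)=0$. For $0<\lambda\le1/2$,*

$$
\nu\big(((1+4\lambda)K)^c\big)^{1-\lambda}\le 2\,\nu(K^c).
$$

The proof splits the distant tail according to its most violated facet. It then pairs each piece with a cell inside $K$, so that the interpolations between paired sets are disjoint.

Define $h(0)=0$ and, for $x>0$,

$$
h(x)=\bar x\log(2/\bar x),\qquad \bar x=\min\{x,1/8\}.
$$

This function is nondecreasing and concave, and therefore subadditive.

**Theorem 4 (Dropping Inequality).** *Let $\rho$ be a probability measure on $\mathbb R^d$ with a log-concave density. Let $K_1,\dots,K_N$ be open convex polyhedra whose intersection $P$ has positive measure, and put $P_i=\bigcap_{j\ne i}K_j$. Then*

$$
\sum_{i=1}^N h\!\left(\frac{\rho(P_i)}{\rho(P)}-1\right)\le12d.
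$$

### 3.3 Theoretical Results

Set

$$
\Phi(T)=\sum_{m=1}^M\log\rho_m(\mathcal V(T)),\qquad
B=\left\lfloor\frac{36Md}{\delta\log(6/\delta)}\right\rfloor.
$$

---

**Algorithm 1** Teach by Exchange

1. Set $T\leftarrow\emptyset$.
2. While there are $m$ and $s$ with $\rho_m^T(K_s^c)\ge\delta$:
   - add $s$ to $T$;
   - if $|T|>B$, remove a state $t\in T$ that minimizes $\Phi(T\setminus\{t\})$.
3. Demonstrate $\pi^*$ on $T$.

---

**Theorem 5 (Upper Bound).** *Let $\mathcal S$ be finite or infinite, and let $0<\delta\le1/e$. Let $\rho_1,\dots,\rho_M$ be log-concave priors with $\rho_m(\mathcal V(\mathcal S))>0$. Algorithm 1 stops within $3|\Phi(\mathcal S)|/(2\delta)$ rounds, and its output satisfies $\rho_m^T(K_s^c)<\delta$ for all $m$ and $s$. Hence*

$$
TD(\pi^*;\mathfrak C_\delta)\le\frac{36Md}{\delta\log(6/\delta)}.
$$

The prior mass of the target enters only the bound on the number of rounds. Unlike [1, Corollary 7], the theorem allows infinitely many extreme rays.

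**Theorem 6 (Lower Bound).** *Let $M\ge1$, $d\ge8$ and $e^{-d/8}\le\delta\le1/e$. There is a finite instance with two actions and $M$ centered Gaussian priors for which*

$$
TD(\pi^*;\mathfrak C_\delta)\ge\frac{Md}{3200\,\delta\log(1/\delta)}.
$$

*When $M=1$, the prior can be the standard Gaussian.*

Duplicating the non-target action extends the lower bound to every $|\mathcal A|\ge2$. In the stated range, the worst-case TD is therefore $\Theta(Md/(\delta\log(1/\delta)))$. By Lemma 1, this is also the worst-case cost of making the posterior error less than $\delta$ at every state.

Two other standard learners are covered. The *majority-vote* learner takes, in each state, the action most likely to be greedy under its posterior. The *Gibbs* learner draws one weight from its posterior and follows it.

**Corollary 7 (Value Guarantees).** *Under the assumptions of Theorem 5, at most $36Md$ demonstrations teach $\pi^*$ exactly to the Bayes point and majority-vote learners of all $M$ priors. If $\mathcal S$ is finite, the output of Algorithm 1 gives each Gibbs learner expected value loss at most $\delta/(1-\gamma)^2$ relative to $\pi^*$. This holds simultaneously for all rewards, transitions and initial distributions.*

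## 4 Hard Instances

Theorem 6 uses two constructions. In each, a state is specified by a vector $\psi$. Its target action has features $\psi$ and reward one, and its other action has features $0$ and reward zero. Write $p_m=(1,m,m^2)$.

### 4.1 Points on a Parabola

This construction handles constant $\delta$. Form $\lfloor d/3\rfloor$ blocks of three coordinates. For each $m\in[M]$ and each block $k$, create a state whose vector is $p_m$ in block $k$ and zero elsewhere.

We will choose $\rho_m$ so that its Bayes point fails on state $(m,k)$ unless that state is demonstrated. Teaching just the $M$ Bayes point learners then requires all $M\lfloor d/3\rfloor$ states.

### 4.2 A Product of Balls

For $e^{-d/8}\le\delta\le1/200$, we use blocks of dimension about $\log(1/\delta)$. Each block will require about $1/\delta$ demonstrations for each prior. Set

$$
p=50\delta,\qquad L=\lceil8\log(1/p)\rceil,\qquad q=\lfloor(d-3)/L\rfloor.
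$$

Let $F(a)$ be the fraction of the unit sphere in $\mathbb R^L$ with first coordinate at least $a$. Define $r$ by $F(1/r)=p$, and put $\tau=1/(10r\sqrt d)$. Choose a finite subset $U$ of this sphere whose uniform measure approximates spherical measure within $\delta/20$ on every closed halfspace. Such a set exists by uniform convergence for halfspaces [6].

Write $w=(y,v)\in\mathbb R^3\times\mathbb R^{d-3}$, and let $v_1,\dots,v_q$ be disjoint blocks of $L$ coordinates of $v$. For each $(j,k,u)\in[M]\times[q]\times U$, create a state with the constraint

$$
\langle u,v_k\rangle<\tau\,\ell_j(y),\qquad
\ell_j(y)=y_0+r(y_2-2jy_1+j^2y_0). \tag{1}
$$

Note that $\ell_j(p_m)=1+r(m-j)^2$. In particular, $(p_1,0)$ realizes the target. Prior $m$ will concentrate $y$ near the line through $p_m$. On that line, the constraints with $j\ne m$ are too loose to help.

## 5 Related Work

Teaching dimension was studied by Goldman and Kearns [7]. The closest work to ours is [1], which supplies the model and the classroom question. Liu et al. [8] treat individual linear learners, and Zhu et al. [9] treat several learners at once. Zhu [10] studies Bayesian learners in exponential families. Singla et al. [11] bound the expected error of learners with a prior on a finite class, using a richness assumption on the pool for their bound on linear separators. Our upper bound concerns exact teaching from an arbitrary pool. Bayes point machines are developed in [12], and their connection with halfspace depth is due to Gilad-Bachrach et al. [13].

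In convex geometry, quantitative Helly theorems [4, 5] compare a small subfamily with the full intersection. Our criterion compares it with each remaining set separately, which is what permits a linear bound. Reisner et al. [14] bound the volume gained by dropping a facet from a polytope with exponentially many facets. Theorem 4 applies to any number of polyhedra and any log-concave density, although their bound is stronger for volume in fixed dimension as the number of facets grows.

Lemma 3 is a relative of Borell's lemma for symmetric convex sets [15]. The extension by Nazarov et al. [16] uses dilation along line segments. For a nonsymmetric set, this can be much larger than the dilation about the mean that we need. Our proof borrows partitions with prescribed masses from Aurenhammer et al. [17]. Interpolating between two such partitions is a discrete form of the generalized geodesics of Ambrosio et al. [18].

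## 6 Limitations & Future Work

The upper bound holds for all $\delta\le1/e$, but we prove it tight only for $\delta\ge e^{-d/8}$. We have not optimized the constants. Algorithm 1 assumes access to posterior probabilities and a way to find a state with large error. We bound its rounds and do not analyze a sampling implementation. It also need not find the smallest teaching set of a given instance.

Some assumption on the shape of the prior is necessary. In Example 1, number the states $1,\dots,n$. Give the region that errs only at state $s$ mass proportional to $3^{-s}$, and the target region mass proportional to $3^{-n-1}$. The majority vote then errs at the first undemonstrated state, so all $n$ states are needed. It would be interesting to know which priors beyond log-concave ones admit bounds independent of the state space.

## 7 Appendix

### 7.1 Depth and Gaussian Priors

**Proof of Lemma 1.** If $w\notin K_s$, then $w$ lies in a closed halfspace $\{x:\langle x,\psi_{sb}\rangle\le0\}\subseteq K_s^c$. Under the first hypothesis, its depth is less than $\delta$ for every prior.

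Under the second hypothesis, restrict $\rho_m^T$ to the given halfspace and let $w$ be the mean of the restriction. This point lies in the halfspace, so $w\notin K_s$. By Grünbaum's inequality, its depth under $\rho_m^T$ is at least $e\delta/e=\delta$. The learner that returns all weights of depth at least $\delta$ is therefore not taught. ∎

**Lemma 8.** *Suppose $\langle z,\psi\rangle>0$, and define*

$$
\Sigma(z,\psi)=\frac{zz^\top}{\langle z,\psi\rangle}+I-\frac{\psi\psi^\top}{\|\psi\|^2}.
$$

*This matrix is positive definite. Let $V$ be a nonempty cone defined by finitely many constraints $\langle w,\psi'\rangle>0$, each with $\langle z,\psi'\rangle\le0$. For $w\sim N(0,\Sigma(z,\psi))$, we have $\mathbb E[\langle w,\psi\rangle\mid w\in V]\le0$.*

*Proof.* The matrix is a rank-one positive semidefinite matrix plus a projection. A vector in its kernel is parallel to $\psi$ and orthogonal to $z$, hence zero.

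Since $\Sigma\psi=z$, the centered Gaussian variable $\zeta=\langle w,\psi\rangle/\langle z,\psi\rangle$ is independent of $w-\zeta z$. Once $w-\zeta z$ is fixed, each constraint either bounds $\zeta$ from above or does not involve it. Thus $\mathbb E[\zeta\mathbf 1_V(w)]\le0$. ∎

**Proof of Proposition 2.** The posterior mean lies in $\mathcal V(T)$, which proves sufficiency. Suppose $\mathcal V(T)\ne\mathcal V(\mathcal S)$. Since $\mathcal V(T)$ is open, it contains a point $w'$ with $\langle w',\psi_{sb}\rangle<0$ for some $s,b$. Lemma 8 with $z=-w'$ and $\psi=\psi_{sb}$ gives a prior whose Bayes point lies outside $K_s$. ∎

### 7.2 The Dropping Inequality

**Proof of Lemma 3.** The origin lies in $K$, so we can write $K=\{x:\langle u_j,x\rangle<1\text{ for all }j\}$ with finitely many distinct vectors $u_j$. Put $t=1+4\lambda$ and $\eta=\nu((tK)^c)$. We may assume $\eta>0$.

*Splitting the tail.* Up to a null set, $(tK)^c$ is partitioned by the convex sets

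$$
E_j=\{y:\langle u_j,y\rangle\ge t,\ \ \langle u_j,y\rangle>\langle u_k,y\rangle\text{ for all }k\ne j\}.
$$

Let $\alpha_j=\nu(E_j)/\eta$. From now on, indices range only over those $j$ with $\alpha_j>0$.

*Splitting $K$ in the same proportions.* Let $X$ have law $\nu|_K$, and consider the convex function

$$
G(c)=\mathbb E\max_j\big(\langle u_j,X\rangle-c_j\big)+\sum_j\alpha_jc_j.
$$

Adding a constant to all coordinates of $c$ does not change $G$. When $\min_jc_j=0$, the identity $\mathbb EX=0$ gives

$$
G(c)\ge\sum_j\alpha_jc_j\ge0.
$$

It follows that $G$ is nonnegative and attains its minimum. Fix a minimizer $c$.

Let $X_j$ be the convex set of points $x\in K$ at which $j$ is the unique maximizer of $\langle u_j,x\rangle-c_j$. Ties have measure zero, so $\partial G/\partial c_j=\alpha_j-\nu(X_j)$. Hence $\nu(X_j)=\alpha_j$. Writing $j(X)$ for the maximizing index, we obtain

$$
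\mathbb E\langle u_{j(X)},X\rangle=G(c)\ge0.
$$

The variable $1-\langle u_{j(X)},X\rangle$ is positive and has mean at most one. By Markov's inequality, the convex sets

$$
X_j'=\{x\in X_j:\langle u_j,x\rangle\ge-1\}
$$

have total mass at least $1/2$. Write $\nu(X_j')=\alpha_j\beta_j$, where $0\le\beta_j\le1$.

*Interpolating.* Let $Z_j=(1-\lambda)E_j+\lambda X_j'$. Every $z\in Z_j$ satisfies

$$
\langle u_j,z\rangle-\lambda c_j>\langle u_k,z\rangle-\lambda c_k\qquad(k\ne j),
$$

so the sets $Z_j$ are disjoint. They lie outside $K$, because

$$
\langle u_j,z\rangle\ge(1-\lambda)(1+4\lambda)-\lambda=1+2\lambda(1-2\lambda)\ge1.
$$

Prékopa's inequality now gives

$$
\nu(K^c)\ge\sum_j(\alpha_j\eta)^{1-\lambda}(\alpha_j\beta_j)^\lambda
=\eta^{1-\lambda}\sum_j\alpha_j\beta_j^\lambda
\ge\tfrac12\eta^{1-\lambda}.\qquad∎
$$

**Lemma 9.** *Let $\rho$ have a log-concave probability density $f$. Let $P$ be open and convex, with $\rho(P)>0$ and $\int_Px\,d\rho(x)=0$. Then $\rho(tP)\le e^{d(t-1)}\rho(P)$ for all $t\ge1$.*

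*Proof.* Let $X$ have law $\rho$ conditioned on $P$, and let $0<s<1$. Log-concavity gives $f(sx)\ge f(x)^sf(0)^{1-s}$. It also implies that $f^{-(1-s)}$ is convex on $\{f>0\}$, a convex set containing $\mathbb EX=0$. By Jensen's inequality,

$$
\rho(sP)=s^d\int_Pf(sx)\,dx
\ge s^d\rho(P)\,\mathbb E\left[\left(\frac{f(0)}{f(X)}\right)^{1-s}\right]
\ge s^d\rho(P).
$$

The function $t\mapsto\log\rho(tP)$ is concave by Prékopa's inequality. The display shows that its left derivative at $1$ is at most $d$, and the claim follows. ∎

**Proof of Theorem 4.** Translate so that the mean of $\rho|_P$ is the origin, which then belongs to every $K_i$. Put $g_i=\rho(P_i)/\rho(P)-1$ and $I=\{i:g_i>0\}$. We may assume $I\ne\emptyset$.

Fix $i\in I$ and let $x=\min\{g_i,1/8\}$. There is a convex set $R$ with

$$
P\subseteq R\subseteq P_i,\qquad \rho(R)=(1+x)\rho(P).
$$

If $g_i\le1/8$, take $R=P_i$. Otherwise take $R=P_i\cap tK_i$ for a suitable $t$. Such a $t$ exists because the mass of this set varies continuously from $\rho(P)$ towards $\rho(P_i)$ as $t$ grows from $1$.

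Apply Lemma 3 with

$$
\nu=\rho|_R/\rho(P),\qquad K=K_i,\qquad \lambda=\frac{\log4}{\log(2/x)}\le\frac12.
$$

Its hypotheses hold because $R\cap K_i=P$. With $\varepsilon_i=4\lambda$, it gives

$$
\nu\big(((1+\varepsilon_i)K_i)^c\big)^{1-\lambda}\le2x=(x/2)^{1-\lambda}.
$$

Since $\nu$ has total mass $1+x$, the set $Q_i=P_i\cap(1+\varepsilon_i)K_i$ satisfies $\rho(Q_i)\ge(1+x/2)\rho(P)$. Using $\log(1+x/2)\ge31x/64$, we get

$$
\frac1{\varepsilon_i}\log\frac{\rho(Q_i)}{\rho(P)}
\ge\frac{31}{256\log4}\,x\log(2/x)\ge\frac{h(g_i)}{12}. \tag{2}
$$

Now put $W=\sum_{i\in I}1/\varepsilon_i$ and $\omega_i=1/(W\varepsilon_i)$. We have $Q_i\subseteq K_j$ whenever $i\ne j$. Thus, for $j\in I$,

$$
\sum_{i\in I}\omega_iQ_i\subseteq(1+\omega_j\varepsilon_j)K_j=(1+1/W)K_j.
$$

For $j\notin I$, the sum lies in $K_j\subseteq(1+1/W)K_j$. It is therefore contained in $(1+1/W)P$. Prékopa's inequality and Lemma 9 give

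$$
\sum_{i\in I}\omega_i\log\frac{\rho(Q_i)}{\rho(P)}\le\frac dW.
$$

Multiplying by $W$ and applying (2) proves the theorem. ∎

### 7.3 The Upper Bound

**Proof of Theorem 5.** Adding the selected state decreases one summand of $\Phi$ by at least $-\log(1-\delta)\ge\delta$, and increases none.

Suppose that $|T|=B+1$ after the addition. For $t\in T$, let

$$
g_{m,t}=\frac{\rho_m(\mathcal V(T\setminus\{t\}))}{\rho_m(\mathcal V(T))}-1.
$$

Summing Theorem 4 over the priors gives $\sum_t\sum_mh(g_{m,t})\le12Md$. By subadditivity, some $t$ satisfies

$$
h\Big(\sum_mg_{m,t}\Big)\le\frac{12Md}{B+1}<\frac\delta3\log\frac6\delta=h(\delta/3).
$$

The last equality uses $\delta/3\le1/(3e)<1/8$. Since $h$ is nondecreasing, $\sum_mg_{m,t}<\delta/3$. Removing $t$ increases $\Phi$ by $\sum_m\log(1+g_{m,t})<\delta/3$, and the algorithm's choice does at least as well.

Every round therefore decreases $\Phi$ by at least $2\delta/3$ and ends with $|T|\le B$. The potential starts at zero and never falls below the finite value $\Phi(\mathcal S)$. This bounds the number of rounds. The stopping condition and Lemma 1 give the remaining claims. ∎

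**Proof of Corollary 7.** For $\delta=1/e$, we have $B\le36eMd/(1+\log6)<36Md$. The Bayes point learners belong to $\mathfrak C_{1/e}$. At each state, the target action is uniquely greedy with posterior probability greater than $1-1/e>1/2$, so it also wins the vote.

For the Gibbs learner, draw a trajectory $s_0,s_1,\dots$ of $\pi^*$ independently of its weight $w$. Couple the learner to this trajectory until the first state with $w\notin K_{s_j}$. This occurs by time $t$ with probability at most $(t+1)\delta$. The expected value loss is at most $\sum_{t\ge0}\gamma^t(t+1)\delta=\delta/(1-\gamma)^2$. ∎

### 7.4 The Lower Bound

**Lemma 10.** *If $L\ge6$ and $0<a\le1/2$, then $F(8^{1/L}a)\ge F(a)/8$.*

*Proof.* Put $a'=8^{1/L}a\le(1+3/L)a$ and $\kappa=(1-a')/(1-a)$. Since $a\le1-a$, we have $1-3/L\le\kappa\le1$.

The first coordinate of a uniform point on the sphere has density proportional to $(1-t^2)^{(L-3)/2}$. The substitution $t'=1-\kappa(1-t)$ maps $[a,1]$ onto $[a',1]$ and satisfies $1-t'^2\ge\kappa(1-t^2)$. Hence

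$$
F(a')\ge\kappa^{(L-1)/2}F(a)\ge(1-3/L)^{L/2}F(a)\ge F(a)/8.\qquad∎
$$

**Proof of Theorem 6.**

*Case 1: $\delta>1/200$.* Use the instance of Section 4.1. The vector $z_m=(1-m^2,2m,-1)$ satisfies $\langle z_m,p_j\rangle=1-(m-j)^2$. Let $\rho_m$ be the centered Gaussian with independent blocks, each of covariance $\Sigma(z_m,p_m)$. Any leftover coordinates are independent standard Gaussians.

The blocks remain independent under every posterior. If state $(m,k)$ is omitted, Lemma 8 applied to block $k$ shows that the Bayes point of $\rho_m$ fails there. So at least $M\lfloor d/3\rfloor\ge Md/5$ states are needed. This exceeds the claimed bound, because $\delta\log(1/\delta)\ge1/40$ in this case.

*Case 2: $\delta\le1/200$.* Use the instance of Section 4.2. Here $p\le1/4$ and

$$
6\le L\le8\log(1/\delta)-30\le d-30,\qquad
q\ge\frac{d}{4L}\ge\frac{d}{32\log(1/\delta)}. \tag{3}
$$

The spherical cap bound $F(a)\le e^{-La^2/2}$ [19] gives $F(1/2)\le p$. Hence $1/r\le1/2$.

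We first use degenerate priors, and smooth them at the end. Under prior $m$, let $y=\xi p_m$, where $(\xi,v)$ is a standard Gaussian vector in $\mathbb R^{d-2}$. Constraint (1) becomes

$$
\langle u,v_k\rangle<\tau\xi\,\big(1+r(m-j)^2\big).
$$

All the constraints hold near $(\xi,v)=(1,0)$, so every version space has positive mass.

**Claim.** *If $T$ contains at most $1/(2p)$ states of the form $(m,k,\cdot)$, then some state of that form has posterior error greater than $3\delta$ under prior $m$.*

Draw $(\xi,v)$ from the posterior, and draw $u$ independently and uniformly from the sphere. We bound from below the probability of the event

$$
\mathcal E=\{\langle u,v_k\rangle\ge\tau\xi\}.
$$

The version space is a cone, so conditioning on it does not change the law of $\|(\xi,v)\|$. By Markov's inequality, $\xi\le10\sqrt d$ with posterior probability at least $0.99$. Given any $\xi\le0$, the event $\mathcal E$ has probability at least $1/2$.

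Now condition on a value $0<\xi\le10\sqrt d$. The blocks are conditionally independent. The vector $x=v_k/(\tau\xi)$ has density proportional to $\exp(-\tau^2\xi^2\|x\|^2/2)$ on the polyhedron defined by the demonstrated constraints of block $k$. Consider the ball $\|x\|\le r$.

- By the choice of $\tau$, the exponential factor varies by less than a factor of two on this ball.
- Constraints with $j\ne m$ remove none of the ball.
- Each constraint with $j=m$ removes at most a fraction $F(1/r)=p$ of it.

Thus the polyhedron contains at least half the volume of the ball. The concentric ball of radius $8^{-1/L}r$ has one eighth of that ball's volume, so

$$
\Pr\big(\|x\|\le8^{-1/L}r\mid\xi\big)\le2\cdot\frac{1/8}{1/2}=\frac12.
$$

For $x$ outside the smaller ball, Lemma 10 gives

$$
\Pr_u(\langle u,x\rangle\ge1)\ge F(8^{1/L}/r)\ge p/8.
$$

Combining the cases for $\xi$, we obtain $\Pr(\mathcal E)\ge0.99\,p/16$. Drawing $u$ uniformly from $U$ instead changes this probability by at most $\delta/20$. The average posterior error of the states $(m,k,u)$ is therefore at least

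$$
0.99\cdot\frac{50\delta}{16}-\frac\delta{20}>3\delta,
$$

which proves the claim.

To obtain priors with densities, add independent $N(0,\sigma^2I_3)$ noise to $y$. Every constraint has a nonzero coefficient on $v$, so its boundary is null under each degenerate prior. The finitely many posterior errors, over all datasets, priors and states, therefore converge as $\sigma\to0$. For small enough $\sigma>0$, the claim holds for these centered Gaussian priors with $e\delta$ in place of $3\delta$.

By Lemma 1, a teaching set must contain more than $1/(2p)$ states from each of the $Mq$ disjoint groups $(m,k,\cdot)$. By (3), its size is at least

$$
\frac{Mq}{100\delta}\ge\frac{Md}{3200\,\delta\log(1/\delta)}.
$$

Finally, let $M=1$ and let $\Sigma$ be the covariance of the prior in either case. Replace $w$ by $\Sigma^{-1/2}w$ and $\phi$ by $\Sigma^{1/2}\phi$. This preserves policies and depths, and makes the prior standard. ∎
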